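# Sparse Duality for Structural Maxent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a sparse and constructive form of the duality theorem for Structural Maxent models over a finite input space. Suppose that the dual problem has a solution of $L_1$-norm at most $B$. We bound the number of features needed to close the duality gap to $\epsilon$ in terms of the minors of the feature matrix, and we give an algorithm that finds these features with the same bound on its number of weak learner calls. The classical bound is of order $B^2/\epsilon$. Ours is $\widetilde O(B/\sqrt\epsilon)$ for decision trees of fixed size in fixed dimension, and has leading term $O((B^2/\epsilon)^{d/(d+1)})$ for binary features of VC-dimension $d$. When the minors grow regularly, the leading term is necessary for some sub-family, prior and sample. For binary-valued trees it is necessary, up to logarithmic factors, even with the whole family available. The upper bound extends to conditional models. We count features and weak learner calls, not running time.

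## 1. Introduction

Maxent selects the distribution closest to a prior among those whose feature expectations agree with a sample. The method rests on duality: this problem is equivalent to maximum likelihood over Gibbs distributions (Della Pietra et al., 1997), with an $L_1$ penalty if the agreement is approximate (Dudík et al., 2007). Cortes et al. (2015) introduced Structural Maxent, where the features come from several families, each with its own tolerance. Their duality theorem shows that the primal and dual values coincide, and that any $\epsilon$-optimal dual vector gives a Gibbs distribution within relative entropy $\epsilon$ of the solution.

The intended families, such as decision trees, are too large to enumerate. A dual vector is then useful only if it is sparse and its support can be found by a weak learner. The duality theorem addresses neither point, and the convergence theorem of Cortes et al. (2015) gives no rate.

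Maurey's sampling argument (Pisier, 1981) and greedy methods (Zhang, 2003; Shalev-Shwartz et al., 2010) give $O(B^2/\epsilon)$ features. To our knowledge, this was the best guarantee for a weak-learner algorithm on this problem that holds uniformly over input spaces, priors and samples, even for decision stumps.

Better rates are known for related questions. A dense combination that is *already known* can be sparsified using covering numbers (Makovoz, 1996) or discrepancy (Lovász et al., 1986; Matoušek et al., 1993). The exponents obtained here, and the use of minors, come from that literature. The orthogonal greedy algorithm attains such rates for unpenalized least squares (Siegel & Xu, 2022; Li & Siegel, 2024). Its analysis uses orthogonality in a fixed Hilbert norm, which inequality constraints and the relative entropy do not provide. Alon et al. (2021) accelerate boosting for VC classes using aggregation rules other than linear combinations. Other quantitative work bounds the norm of near-optimal Maxent duals (Straszak & Vishnoi, 2019; Bürgisser et al., 2020), or counts matrix-vector products that each involve all the features (Karmarkar et al., 2026).

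We show that the faster rates can be attained for the regularized Maxent dual, with a weak learner that returns an *arbitrary* violated constraint. Our algorithm is a cutting-plane method, like totally corrective boosting (Warmuth et al., 2006). Its potential is inspired by the inscribed ellipsoid method (Tarasov et al., 1988) and the volumetric barrier (Vaidya, 1996). The new ingredient is a log-determinant term adapted to the relative entropy. It makes every cut raise the potential by a constant, while its own size is controlled by the minors rather than by the dimension.

Section 2 states our results and describes the algorithm. Section 3 treats conditional models. The proofs are in the appendices.

## 2. Sparse Structural Maxent models

### 2.1. Setting

Let $\mathcal X$ be a finite set, $\Delta$ the set of distributions over $\mathcal X$, and $\mathsf p_0\in\Delta$ a prior with full support. Let $S$ be a sample with empirical distribution $\widehat{\mathsf p}$. The features $\Phi_1,\dots,\Phi_N\colon\mathcal X\to[-\Lambda,\Lambda]$ have tolerances $\beta_j\ge0$. In the structural setting, the features are grouped into families $H_1,\dots,H_p$, and we also write $\beta_k$ for the common tolerance of $H_k$.

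The primal objective is $F(\mathsf p)=D(\mathsf p\parallel\mathsf p_0)$ if $\mathsf p\in\Delta$ and $|\mathrm E_{\mathsf p}[\Phi_j]-\mathrm E_S[\Phi_j]|\le\beta_j$ for all $j$, and $F(\mathsf p)=+\infty$ otherwise. Its minimizer is denoted by $\mathsf p^*$. The dual objective is

$$G(\mathbf w)=\mathbf w\cdot\mathrm E_S[\mathbf\Phi]-\log Z_{\mathbf w}-\sum_j\beta_j|w_j|,$$

where $Z_{\mathbf w}$ normalizes $\mathsf p_{\mathbf w}=\mathsf p_0e^{\mathbf w\cdot\mathbf\Phi}/Z_{\mathbf w}$. We write $G_B=\max_{\|\mathbf u\|_1\le B}G(\mathbf u)$.

A *signed feature* is a function $h=\pm\Phi_j$, and we set $b_h=\mathrm E_S[h]+\beta_j$. The constraints then read $\mathrm E_{\mathsf p}[h]\le b_h$. Given $\mathsf p\in\Delta$ and $v>0$, a *weak learner* returns any signed feature with $\mathrm E_{\mathsf p}[h]\ge b_h+v$, or correctly reports that there is none.

### 2.2. Dual problem

For $r\ge1$, define

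$$\delta_r=\max_{x_1,\dots,x_r}\ \max_{j_1,\dots,j_r}\ \Big|\det\big(\Phi_{j_l}(x_i)\big)_{i,l\le r}\Big|^{1/r}.$$

Hadamard's inequality gives $\delta_r\le\Lambda\sqrt r$. We call a positive sequence $\varphi$ a *minor bound with exponent $a\ge0$* if $\delta_r\le\varphi(r)$ for all $r$, $\varphi(r)/\sqrt r$ is non-increasing, and $r^a\varphi(r)$ is non-decreasing. Given $\varphi$ and $B>0$, let

$$\sigma(\epsilon)=\min\Big\{r\in\mathbb N,\ r\ge1:\ \Big(\frac{B\varphi(r)}{r}\Big)^2\le\epsilon\Big\}.$$

Throughout, $C_a$ and $c_a$ are positive constants that depend only on $a$.

**Theorem 1 (Sparse duality).** *Let $\varphi$ be a minor bound with exponent $a$, and let $B>0$ and $\epsilon\in(0,1]$. For any weak learner, the algorithm of Figure 1 makes at most*

$$T=C_a\Big[\sigma(\epsilon)+\sigma(1)\log\Big(2+\frac{\Lambda B}{\epsilon}\Big)\Big]\tag{1}$$

*calls and returns a vector $\mathbf w$ with at most $T$ non-zero coordinates such that $G(\mathbf w)\ge G_B-\epsilon$. If, moreover, $G_B=\min F$, then*

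$$\min_{\mathsf p}F(\mathsf p)-\epsilon\le G(\mathbf w)\le\min_{\mathsf p}F(\mathsf p),\qquad D(\mathsf p^*\parallel\mathsf p_{\mathbf w})\le\epsilon,\qquad\|\mathbf w\|_1\le4B.$$

*When all the tolerances are positive, $G_B=\min F$ holds for every $B\ge D(\widehat{\mathsf p}\parallel\mathsf p_0)/\min_j\beta_j$.*

For given $B$, $\Lambda$ and $\varphi$, the bound does not depend on $N$, $|\mathcal X|$, the prior or the sample.

### 2.3. Feature families

**Corollary 2.** *Theorem 1 applies with $a=0$ in each of the following cases.*

1. *For arbitrary features, $\sigma(\epsilon)=\lceil\Lambda^2B^2/\epsilon\rceil$.*
2. *For $\{0,1\}$-valued features of VC-dimension at most $d$, with $d\ge1$, $\sigma(\epsilon)=O\big(1+(B^2/\epsilon)^{d/(d+1)}\big)$ with an absolute constant.*
3. *For stumps $1_{x_i\le\theta}$ on $\mathcal X\subset\mathbb R^d$, $\sigma(\epsilon)=\lceil B\sqrt{ed/\epsilon}\,\rceil$.*
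4. *For decision trees on $\mathcal X\subset\mathbb R^d$ with at most $k$ axis-aligned splits and leaf values in $[-1,1]$,*
$$\sigma(\epsilon)=O_{k,d}\Big(\big(1+B/\sqrt\epsilon\big)\log^{\min(k,d)}\big(2+B/\sqrt\epsilon\big)\Big).$$
5. *Suppose that each family $H_k$ has a minor bound $\varphi_k$ with exponent $0$ and a tolerance $\beta_k>0$. After dividing each feature by its tolerance, $G_B=\min F$ for every $B\ge D(\widehat{\mathsf p}\parallel\mathsf p_0)$, and one may take*
$$\varphi(r)=\Big(e\sum_{k=1}^p\frac{\varphi_k(r)^2}{\beta_k^2}\Big)^{1/2}.$$

Case 1 recovers the classical rate, apart from the second term of (1). Case 5 shows that each family affects the sparsity only through the ratio of its minor bound to its tolerance.

### 2.4. Lower bound

Let $N_r$ be the largest number of distinct restrictions of the features to a set of $r$ points.

**Theorem 3.** *Let $\varphi$ be a minor bound with exponent $a$. Suppose that $r\ge2s+2$, $\delta_r>0$ and $\binom{N_r}{s}\le e^r$. Then, for every $B>0$, there are a prior and a sample such that the following holds for every sufficiently small common tolerance $\beta\ge0$. We have $G_B=\min F$, and every $\mathbf w$ with at most $s$ non-zero coordinates satisfies*

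$$\min_{\mathsf p}F(\mathsf p)-G(\mathbf w)\ge c_a\min(1,\eta^2),\qquad\text{where }\ \eta=\frac{B\delta_r}{r}\cdot\frac{\delta_r}{\varphi(r)}.$$

Take $r=2s+2$ and keep only the $r$ features of a largest minor. The counting condition then holds automatically. Thus, at any scale where $\delta_r$ is within a constant factor of $\varphi(r)$, some sub-family has an $s$-sparse duality gap of order at least $\min(1,(B\varphi(s)/s)^2)$. This matches the leading term of (1).

For the full family of binary-valued trees with $k\ge1$ and $d$ fixed, $N_r$ is polynomial in $r$, so we may take $r=O(s\log s)$. If $\mathcal X$ has $r$ points with distinct first coordinates, stumps give $\delta_r\ge1$. Case 4 of Corollary 2 is therefore tight up to logarithmic factors.

### 2.5. Algorithm

Fix real parameters $n,v>0$ and a set $J$ of signed features. Define the slacks and the region where they are positive by

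$$\xi_h(\mathsf p)=b_h+v-\mathrm E_{\mathsf p}[h],\qquad\mathcal K_J=\{\mathsf p\in\Delta:\ \xi_h(\mathsf p)>0\text{ for all }h\in J\}.$$

For a non-negative measure $\nu$ on $\mathcal X$, let $|\nu|$ be its mass and let $\Sigma_\nu=\big(\sum_x\nu[x]h(x)h'(x)\big)_{h,h'\in J}$. For a positive definite matrix $M$ indexed by $J$, set

$$\mathcal L_J(M,\nu)=\log\det(M+\Sigma_\nu)-\log\det M.$$

We call $M\succ0$ *admissible* for $(J,\mathsf p)$ if $M_{hh}\le n\,\xi_h(\mathsf p)^2$ for all $h\in J$. The potential is defined on $\mathcal K_J$ by

$$U_J(\mathsf p)=2nD(\mathsf p\parallel\mathsf p_0)+R_J(\mathsf p),\qquad R_J(\mathsf p)=\inf_{M\text{ admissible}}\ \sup_{\nu\ge\mathsf p}\big[\mathcal L_J(M,\nu)-n(|\nu|-1)\big].\tag{2}$$

Here $\nu\ge\mathsf p$ is meant pointwise, and $R_\emptyset=0$. The choice $\nu=\mathsf p$ shows that $R_J\ge0$.

The algorithm works in phases, each of which halves the bound on the gap. Within a phase, it repeatedly gives the weak learner an approximate minimizer of $U_J$ and adds the answer to $J$. Features from earlier phases are kept as ordinary constraints. The algorithm evaluates only features that the weak learner has returned.

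## 3. Conditional models

Let $S$ now be a labeled sample with labels in a finite set $\mathcal Y$, let $\widehat{\mathsf p}$ be the empirical distribution of its inputs, and let $\mathsf p_0[y|x]>0$. The primal objective $\widetilde F$ is $\mathrm E_{x\sim\widehat{\mathsf p}}[D(\mathsf p[\cdot|x]\parallel\mathsf p_0[\cdot|x])]$, with the feature constraints imposed on the joint distribution $\widehat{\mathsf p}[x]\mathsf p[y|x]$. With $\mathsf p_{\mathbf w}[y|x]\propto\mathsf p_0[y|x]e^{\mathbf w\cdot\mathbf\Phi(x,y)}$, the dual objective is

$$\widetilde G(\mathbf w)=\mathrm E_S\Big[\log\frac{\mathsf p_{\mathbf w}[y|x]}{\mathsf p_0[y|x]}\Big]-\sum_j\beta_j|w_j|.$$

**Theorem 4.** *Let $\varphi$ be a minor bound for the features on $\operatorname{supp}(\widehat{\mathsf p})\times\mathcal Y$. Then Theorem 1 holds for $\widetilde F$ and $\widetilde G$, with each relative entropy replaced by the conditional relative entropy averaged over $x\sim\widehat{\mathsf p}$.*

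For example, take $\mathcal Y=\{\pm1\}$, a uniform prior and $\Phi_j(x,y)=yh_j(x)/2$. The dual is then $L_1$-regularized logistic regression, and the minors are bounded by those of the $h_j$. For trees of fixed size in fixed dimension, $\widetilde O(1+B/\sqrt\epsilon)$ weak learner calls therefore suffice to come within $\epsilon$ of the objective value of every ensemble of norm at most $B$.

## 4. Conclusion

The minors of the feature matrix control how many features Maxent duality requires, and a weak learner suffices to find them. We have not optimized the constants, which are large, and we have not bounded the cost of minimizing (2). Our rates concern the algorithm of Figure 1. We make no such claim for the coordinate descent algorithms of Cortes et al. (2015).

## A. Duality

We use the following result for finite sets of features.

**Theorem 5** (Cortes et al., 2015, Theorems 1 and 4). *If all the tolerances are positive, then $\sup G=\min F$ and $\sup\widetilde G=\min\widetilde F$.*

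The computation below also follows their proof.

**Lemma 6.** *For all $\mathsf p\in\Delta$ and all $\mathbf w$,*

$$G(\mathbf w)+D(\mathsf p\parallel\mathsf p_{\mathbf w})=D(\mathsf p\parallel\mathsf p_0)+\mathbf w\cdot\big(\mathrm E_S[\mathbf\Phi]-\mathrm E_{\mathsf p}[\mathbf\Phi]\big)-\sum_j\beta_j|w_j|.\tag{3}$$

*In particular, if $v\ge0$ and $\mathrm E_{\mathsf p}[h]\le b_h+v$ for all signed features $h$, then*

$$G(\mathbf w)+D(\mathsf p\parallel\mathsf p_{\mathbf w})\le D(\mathsf p\parallel\mathsf p_0)+v\|\mathbf w\|_1.\tag{4}$$

*Proof.* Add the identity $D(\mathsf p\parallel\mathsf p_{\mathbf w})=D(\mathsf p\parallel\mathsf p_0)-\mathbf w\cdot\mathrm E_{\mathsf p}[\mathbf\Phi]+\log Z_{\mathbf w}$ to the definition of $G$ to get (3). Bounding the $j$th term of the inner product by $(\beta_j+v)|w_j|$ gives (4). ☐

## B. Pseudocode of SparseMaxent

Let $K=\lceil2a\rceil+2\cdot10^5$ and $L=\max(1,\lceil\log_2(2\Lambda B/\epsilon)\rceil)$. For $0\le\ell\le L$, set

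$$\epsilon_\ell=2^{L-\ell}\epsilon,\qquad s_\ell=K\sigma\big(\min(\epsilon_\ell,1)\big),\qquad n_\ell=\frac{s_\ell}{\epsilon_\ell},\qquad v_\ell=\frac{\epsilon_\ell}{2B}.\tag{5}$$

```
SparseMaxent(S, B, ε, φ)
  I ← ∅;  Ω_0 ← Δ
  for ℓ ← 1 to L do
      J ← ∅;  (n, v) ← (n_ℓ, v_ℓ)
      for t ← 1 to 60 s_ℓ do
          p ← a minimizer of U_J over Ω_{ℓ-1} ∩ K_J, up to an error of 0.01
          g ← WeakLearner(p, v)
          if no feature is returned then break
          J ← J ∪ {g}
      I ← I ∪ J
      Ω_ℓ ← {p ∈ Ω_0 : E_p[h] ≤ b_h + v_ℓ/2 for all h ∈ I}
  return a maximizer of G(w) − (v_L/2)‖w‖_1 among the w
         supported on the features appearing in I
```

*Figure 1.* The SparseMaxent algorithm, with the potential (2) and the parameters (5).

The sets $\Omega_\ell$ are convex, compact and nested. Every set $\Omega_{\ell-1}\cap\mathcal K_J$ contains $\widehat{\mathsf p}$. The final maximum is attained because $G$ is bounded above, by (4).

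## C. Algorithm

This section establishes the two properties of the potential that we need. The first will imply that each cut raises its minimum by a constant.

**Lemma 7.** *Let $\mathsf p\in\mathcal K_J$, let $g$ be a signed feature with $\xi_g(\mathsf p)\le0$, and let $J'=J\cup\{g\}$. For every $\mathsf p'\in\mathcal K_{J'}$, the midpoint $\bar{\mathsf p}=(\mathsf p+\mathsf p')/2$ satisfies*

$$2U_J(\bar{\mathsf p})\le U_J(\mathsf p)+U_{J'}(\mathsf p')-0.06.$$

*Proof.* Write $\mathsf p=(1-u)\bar{\mathsf p}$ and $\mathsf p'=(1+u)\bar{\mathsf p}$ with $u\colon\mathcal X\to[-1,1]$. Set $\chi=\mathrm E_{\bar{\mathsf p}}[u^2]$, and let $\mathbf d$ have coordinates $d_h=\mathrm E_{\bar{\mathsf p}}[uh]$ for $h\in J'$. Then

$$\xi_h(\mathsf p)=\xi_h(\bar{\mathsf p})+d_h,\qquad\xi_h(\mathsf p')=\xi_h(\bar{\mathsf p})-d_h.$$

Since $(1+u)\log(1+u)+(1-u)\log(1-u)\ge u^2$, we have

$$2D(\bar{\mathsf p}\parallel\mathsf p_0)\le D(\mathsf p\parallel\mathsf p_0)+D(\mathsf p'\parallel\mathsf p_0)-\chi.\tag{6}$$

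*Step 1: an admissible matrix at the midpoint.* Let $M$ be admissible for $(J,\mathsf p)$ and $M'$ for $(J',\mathsf p')$. Put $M^+=M'+\frac n4\mathbf d\mathbf d^\top$, and let $M^+_J$ be its principal submatrix indexed by $J$. Consider the geometric mean

$$\bar M=M^{1/2}\big(M^{-1/2}M^+_JM^{-1/2}\big)^{1/2}M^{1/2}.$$

It is positive definite and satisfies $\bar MM^{-1}\bar M=M_J^+$. Hence

$$\begin{pmatrix}M&\bar M\\ \bar M&M^+_J\end{pmatrix}\succeq0,\qquad(\det\bar M)^2=\det M\,\det M^+_J.\tag{7}$$

Fix $h\in J$ and let $t=d_h/\xi_h(\bar{\mathsf p})$. Both slacks $\xi_h(\mathsf p)$ and $\xi_h(\mathsf p')$ are positive, so $|t|<1$. By (7),

$$\frac{\bar M_{hh}^2}{n^2\xi_h(\bar{\mathsf p})^4}\le\frac{M_{hh}M^+_{hh}}{n^2\xi_h(\bar{\mathsf p})^4}\le(1+t)^2\Big((1-t)^2+\frac{t^2}4\Big)\le(1-t^2)^2+t^2\le1.$$

Thus $\bar M$ is admissible for $(J,\bar{\mathsf p})$.

*Step 2: splitting a measure.* Take any $\nu\ge\bar{\mathsf p}$ and define $\nu_\pm=\nu+(\pm u+u^2/2)\bar{\mathsf p}$. Then

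$$\nu_-\ge\mathsf p,\qquad\nu_+\ge\mathsf p',\qquad\nu_+\ge\bar{\mathsf p}/2,\qquad|\nu_-|+|\nu_+|=2|\nu|+\chi.\tag{8}$$

Pointwise, $\nu_-\nu_+=(\nu+u^2\bar{\mathsf p}/2)^2-u^2\bar{\mathsf p}^2\ge\nu^2$. Summing over $x$ shows that the Gram matrices on $J$ satisfy

$$\begin{pmatrix}\Sigma_{\nu_-}&\Sigma_\nu\\ \Sigma_\nu&\Sigma_{\nu_+}\end{pmatrix}\succeq0.$$

Add this to the block matrix in (7). Taking a Schur complement gives

$$\det(\bar M+\Sigma_\nu)^2\le\det(M+\Sigma_{\nu_-})\det(M^+_J+\Sigma_{\nu_+}).$$

Dividing by the determinant identity in (7), we obtain

$$2\mathcal L_J(\bar M,\nu)\le\mathcal L_J(M,\nu_-)+\mathcal L_J(M_J^+,\nu_+)\le\mathcal L_J(M,\nu_-)+\mathcal L_{J'}(M^+,\nu_+).\tag{9}$$

For the last inequality, note that adding the index $g$ multiplies each determinant by a Schur complement, and that Schur complements are monotone in the positive semidefinite order.

*Step 3: the gain from the cut.* By the matrix determinant lemma,

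$$\mathcal L_{J'}(M^+,\nu_+)-\mathcal L_{J'}(M',\nu_+)=\log\Big(1+\frac n4\mathbf d^\top(M'+\Sigma_{\nu_+})^{-1}\mathbf d\Big)-\log\Big(1+\frac n4\mathbf d^\top M'^{-1}\mathbf d\Big).$$

The Cauchy–Schwarz inequality and (8) give $\mathbf d\mathbf d^\top\preceq\chi\Sigma_{\bar{\mathsf p}}\preceq2\chi\Sigma_{\nu_+}$. The first logarithm is therefore at most $n\chi/2$.

Since $\xi_g(\mathsf p)\le0$, we have $0<\xi_g(\mathsf p')\le2|d_g|$. It follows that

$$\mathbf d^\top M'^{-1}\mathbf d\ge\frac{d_g^2}{M'_{gg}}\ge\frac1{4n}.$$

The second logarithm is therefore at least $\log(17/16)>0.06$.

Combining these estimates with (8) and (9) yields

$$\begin{aligned}2\big[\mathcal L_J(\bar M,\nu)-n(|\nu|-1)\big]\le{}&\big[\mathcal L_J(M,\nu_-)-n(|\nu_-|-1)\big]\\&+\big[\mathcal L_{J'}(M',\nu_+)-n(|\nu_+|-1)\big]+\tfrac32n\chi-0.06.\end{aligned}$$

Bound the two brackets on the right by their suprema in (2). The matrix $\bar M$ does not depend on $\nu$, so we may take the supremum over $\nu$ and then the infimum over $M$ and $M'$. This gives

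$$2R_J(\bar{\mathsf p})\le R_J(\mathsf p)+R_{J'}(\mathsf p')+\tfrac32n\chi-0.06.$$

Adding $2n$ times (6) proves the lemma. ☐

The second property is the only point of the upper bound where the minors are used.

**Lemma 8.** *Take $(n,v)=(n_\ell,v_\ell)$. If $|J|\le60s_\ell$ and $\xi_h(\mathsf p)\ge v/2$ for all $h\in J$, then $R_J(\mathsf p)\le s_\ell-1$.*

*Proof.* Write $s=s_\ell$ and $\sigma=s/K$, and let $z=4/(nv^2)=16B^2/(s\epsilon_\ell)$. The matrix $z^{-1}\mathrm{Id}$ is admissible. By the Cauchy–Binet formula, each principal minor of $\Sigma_\nu$ of order $r$ is at most

$$\delta_r^{2r}\sum_{Y\subseteq\mathcal X,\,|Y|=r}\ \prod_{x\in Y}\nu[x]\le\varphi(r)^{2r}\frac{|\nu|^r}{r!}.$$

For $\mu\ge1$, we have $\mu^re^{-n(\mu-1)}\le\max(1,r/n)^r$. Expanding $\det(\mathrm{Id}+z\Sigma_\nu)$ in principal minors and using $r!\ge(r/e)^r$, we obtain

$$e^{R_J(\mathsf p)}\le1+\sum_{r=1}^{60s}\binom{60s}{r}y_r^r,\qquad\text{where }\ y_r=ez\,\frac{\varphi(r)^2}{r}\max\Big(1,\frac rn\Big).$$

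For $r\le60s$, we have $\max(1,r/n)/\epsilon_\ell\le60/\min(\epsilon_\ell,1)$. By the definition of $\sigma$, also $B^2/\min(\epsilon_\ell,1)\le\sigma^2/\varphi(\sigma)^2$. The two monotonicity properties of $\varphi$ then give

$$y_r\le\frac{960e}{K}\cdot\frac{\varphi(r)^2/r}{\varphi(\sigma)^2/\sigma}\le\frac{960e}{K}\max\Big(1,\frac\sigma r\Big)^{2a+1}.$$

Since $(\sigma/r)^r\le e^\sigma$, the binomial theorem yields

$$R_J(\mathsf p)\le(2a+1)\sigma+60s\log\Big(1+\frac{960e}K\Big)\le(2a+1+57600e)\sigma\le(K-1)\sigma\le s-1.\qquad☐$$

## D. Convergence analysis

We now combine the two lemmas to prove the upper bounds.

*Proof of Theorem 1.* Let $f_\ell=\min_{\mathsf p\in\Omega_\ell}D(\mathsf p\parallel\mathsf p_0)$. We show by induction that

$$f_\ell\ge G_B-\epsilon_\ell.\tag{10}$$

For $\ell=0$, this holds because $f_0=0$ and $G_B\le2\Lambda B\le\epsilon_0$.

In phase $\ell\ge1$, let $\Psi_J$ be the infimum of $U_J$ over $\Omega_{\ell-1}\cap\mathcal K_J$. Initially, $\Psi_\emptyset=2n_\ell f_{\ell-1}$. Suppose that the weak learner returns $g$ on the query $\mathsf p$. For any $\mathsf p'\in\Omega_{\ell-1}\cap\mathcal K_{J\cup\{g\}}$, the midpoint of $\mathsf p$ and $\mathsf p'$ lies in $\Omega_{\ell-1}\cap\mathcal K_J$. Lemma 7 therefore gives

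$$\Psi_{J\cup\{g\}}\ge2\Psi_J-(\Psi_J+0.01)+0.06=\Psi_J+\tfrac1{20}.\tag{11}$$

Now let $J$ be the set at the end of the phase. The distribution attaining $f_\ell$ lies in $\Omega_{\ell-1}$ and has slack at least $v_\ell/2$ on $J$. By Lemma 8,

$$\Psi_J\le2n_\ell f_\ell+s_\ell-1.\tag{12}$$

There are two ways for the phase to end.

If $60s_\ell$ features were added, then (11) gives $\Psi_J\ge2n_\ell f_{\ell-1}+3s_\ell$. With (12), this implies $f_\ell\ge f_{\ell-1}+\epsilon_\ell$. Since $\epsilon_{\ell-1}=2\epsilon_\ell$, (10) follows.

Otherwise, the weak learner found no violation at the last query $\mathsf p$. By (4), $D(\mathsf p\parallel\mathsf p_0)\ge G_B-Bv_\ell=G_B-\epsilon_\ell/2$. On the other hand, $R_J\ge0$ and (12) give

$$2n_\ell D(\mathsf p\parallel\mathsf p_0)\le\Psi_J+0.01\le2n_\ell f_\ell+s_\ell.$$

Thus $f_\ell\ge D(\mathsf p\parallel\mathsf p_0)-\epsilon_\ell/2$, and (10) follows again.

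Next, apply Theorem 5 to the collected features, with the positive tolerances $\beta_j+v_L/2$. The feasible set of that problem is contained in $\Omega_L$, so the output satisfies

$$G(\mathbf w)-\frac{\epsilon}{4B}\|\mathbf w\|_1\ge f_L\ge G_B-\epsilon.\tag{13}$$

Inequality (4) with $\mathsf p=\mathsf p^*$ and $v=0$ reads $G(\mathbf w)+D(\mathsf p^*\parallel\mathsf p_{\mathbf w})\le\min F$. When $G_B=\min F$, this and (13) give all three displayed conclusions of the theorem.

Both the number of calls and the size of the support are at most $60K\sum_{\ell=1}^L\sigma(\min(\epsilon_\ell,1))$. For $r\le\sigma(\epsilon)$, the monotonicity of $r^a\varphi(r)$ gives $B\varphi(r)/r\le(\sigma(\epsilon)/r)^{a+1}\sqrt\epsilon$. Hence

$$\sigma(\epsilon_\ell)\le1+2^{-(L-\ell)/(2a+2)}\sigma(\epsilon).$$

The sum is therefore at most $L\sigma(1)+C_a\sigma(\epsilon)$, which proves (1).

Finally, suppose that the tolerances are positive. Identity (3) with $\mathsf p=\widehat{\mathsf p}$ gives $G(\mathbf u)\le D(\widehat{\mathsf p}\parallel\mathsf p_0)-\sum_j\beta_j|u_j|$. Since $G(\mathbf 0)=0$, the supremum of $G$ is attained in the $L_1$-ball of radius $D(\widehat{\mathsf p}\parallel\mathsf p_0)/\min_j\beta_j$. It equals $\min F$ by Theorem 5. ☐

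*Proof of Theorem 4.* Run the algorithm on $\operatorname{supp}(\widehat{\mathsf p})\times\mathcal Y$ with the prior $\widehat{\mathsf p}[x]\mathsf p_0[y|x]$. Let $\Omega_0$ be the set of joint distributions with input marginal $\widehat{\mathsf p}$, and use $\widetilde G$ in the last line.

The set $\Omega_0$ is convex and compact, and it contains both the prior and the empirical joint distribution. On $\Omega_0$, the joint relative entropy equals the averaged conditional one. Lemma 6 holds for $\widetilde G$ and $\mathsf p\in\Omega_0$, by carrying out its computation for each $x$ and averaging. Lemmas 7 and 8 are unchanged, and $\widetilde G(\mathbf u)\le2\Lambda\|\mathbf u\|_1$. The preceding proof thus applies, using the conditional part of Theorem 5. ☐

## E. Bounds on minors

This section derives Corollary 2 from standard estimates.

*Proof of Corollary 2.* Case 1 is Hadamard's inequality, with $\varphi(r)=\Lambda\sqrt r$.

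For case 2, we use the packing bound of Haussler (1995). In a class of VC-dimension at most $d$, a set of functions that pairwise disagree on at least a fraction $\rho$ of a finite set has at most $e(d+1)(2e/\rho)^d$ elements.

Order the columns of an $r\times r$ submatrix greedily, each time choosing a column farthest in Hamming distance from those already chosen. For $i\ge2$, let $\rho_ir$ be the distance from column $i$ to its nearest predecessor. The first $i$ columns are pairwise at distance at least $\rho_ir$, so $\rho_i\le Ci^{-1/d}$ for an absolute constant $C\ge1$. Subtracting from each column its nearest predecessor is a unit triangular operation and preserves the determinant. Hadamard's inequality then gives

$$\delta_r^{2r}\le(Cr)^r(r!)^{-1/d}\le\big(Ce\,r^{1-1/d}\big)^r.$$

We may therefore take $\varphi(r)=\sqrt{Ce}\,r^{1/2-1/(2d)}$.

For case 5, consider a minor of the rescaled features with $r_k$ columns from $H_k$, and put $z_k=\varphi_k(r)^2/\beta_k^2$. By the Cauchy–Binet formula, those columns span a parallelepiped of squared volume at most $\binom r{r_k}z_k^{r_k}$. The absolute determinant is at most the product of these volumes. The weighted inequality of arithmetic and geometric means gives

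$$\det{}^2\le\prod_{k:\,r_k>0}\Big(\frac{erz_k}{r_k}\Big)^{r_k}\le\Big(e\sum_kz_k\Big)^r.\tag{14}$$

The rescaled tolerances all equal $1$, so the claim about $B$ follows from Theorem 1.

For case 3, the stumps on a single coordinate are indicators of nested sets, so their minors lie in $\{0,\pm1\}$. Inequality (14) with $d$ families and $z_k=1$ gives $\varphi(r)=\sqrt{ed}$.

For case 4, we use a dyadic factorization familiar from discrepancy theory (see Matoušek et al., 2020). Fix $r$ points, and let $\kappa=\min(k,d)$ and $\lambda=\lceil\log_2r\rceil+1$. Rank the points along each coordinate. A *cell* is specified by $\kappa$ coordinates and one dyadic interval of ranks for each of them.

Every point belongs to at most $(d\lambda)^\kappa$ cells. Every leaf constrains at most $\kappa$ coordinates, so on the $r$ points it is a disjoint union of at most $(2\lambda)^\kappa$ non-empty cells. Different leaves of a tree use different cells. An $r\times r$ feature submatrix thus factors as $PQ$, where the rows of $P$ have squared norm at most $(d\lambda)^\kappa$ and the columns of $Q$ have squared norm at most $(k+1)(2\lambda)^\kappa$. Since $\det(PQ)^2\le\det(PP^\top)\det(Q^\top Q)$, Hadamard's inequality gives

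$$\delta_r\le\sqrt{k+1}\,(2d)^{\kappa/2}\lambda^\kappa.$$

Hence $\varphi(r)=C_{k,d}(2\kappa+\log r)^\kappa$ is a minor bound with exponent $0$ for a suitable constant $C_{k,d}$.

In cases 1 to 4, the stated value of $\sigma$ follows from its definition. ☐

## F. Lower bound

We first find a combination of features that is far from every sparse one, and then make it the dual solution.

*Proof of Theorem 3.* Let $A$ be an $r\times r$ submatrix with $|\det A|=\delta_r^r$, and let $Y\subseteq\mathcal X$ index its rows. Draw $\boldsymbol\theta$ uniformly from $[-B/r,B/r]^r$. Put $k=s+1$ and $l=r-k$, so that $k\le l$ and $l\ge r/2$.

Fix a subspace $V\subset\mathbb R^Y$ of dimension $k$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. By the Cauchy–Binet formula, any $k$ columns of $A$ span a volume of at most

$$2^{r/2}\varphi(k)^k\le2^{r/2}(r/k)^{ak}\varphi(r)^k\le2^{r/2}e^{ar}\varphi(r)^k.$$

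Apply the Laplace expansion to $\det A$ in an orthonormal basis adapted to $V\oplus V^\perp$. It has at most $2^r$ terms. Hence some set $I$ of $l$ columns satisfies

$$|\det(\Pi A_I)|\ge\frac{\delta_r^r}{2^{3r/2}e^{ar}\varphi(r)^k}\ge\Big(\frac{\delta_r^2}{8e^{2a}\varphi(r)}\Big)^l,$$

where we used $\delta_r\le\varphi(r)$. Conditionally on the coordinates outside $I$, the vector $\Pi A\boldsymbol\theta$ is thus uniform on a parallelepiped of volume at least $(\eta/(4e^{2a}))^l$.

Let $t>0$. Round the coordinates of a vector of $L_1$-norm at most $tr$ toward zero, to multiples of $t$. There are at most $2^r\binom{2r}r\le8^r$ outcomes, so this $L_1$-ball is covered by $8^r$ Euclidean balls of radius $t\sqrt r$. The projection of each has $l$-dimensional volume at most $(6t)^l$. Therefore

$$\Pr\Big[\min_{\mathbf z\in V}\|A\boldsymbol\theta-\mathbf z\|_1\le tr\Big]\le8^r\Big(\frac{24e^{2a}t}{\eta}\Big)^l.$$

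For $t=c'_a\eta$ with $c'_a>0$ small enough, this is less than $e^{-r}$.

At most $\binom{N_r}s\le e^r$ subspaces of dimension $k$ suffice to contain the restrictions to $Y$ of all $s$-sparse combinations plus constants. By the union bound, some $\boldsymbol\theta$ puts $A\boldsymbol\theta$ at $L_1$-distance more than $tr$ from all of them. Extend this $\boldsymbol\theta$ by zeros to $\mathbb R^N$, and note that $\|\boldsymbol\theta\|_1\le B$.

Choose the sample so that $\widehat{\mathsf p}$ is the equal mixture of the uniform distributions on $Y$ and on $\mathcal X$. Let $\mathsf p_0\propto\widehat{\mathsf p}\,e^{-\boldsymbol\theta\cdot\mathbf\Phi}$, so that $\mathsf p_{\boldsymbol\theta}=\widehat{\mathsf p}$. By (3),

$$G(\mathbf w)=D(\widehat{\mathsf p}\parallel\mathsf p_0)-D(\widehat{\mathsf p}\parallel\mathsf p_{\mathbf w})-\beta\|\mathbf w\|_1.\tag{15}$$

No vector of norm greater than $B$ has a larger value than $\boldsymbol\theta$, so $G_B=\sup G$. This equals $\min F$ by Theorem 5 if $\beta>0$. If $\beta=0$, it does so by (4), because $F(\widehat{\mathsf p})=G(\boldsymbol\theta)$.

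Now let $\mathbf w$ be $s$-sparse. Let $\zeta$ be the restriction of $(\mathbf w-\boldsymbol\theta)\cdot\mathbf\Phi$ to $Y$, minus its average over $Y$. Writing $\mathrm E_Y$ for that average, we have $\mathrm E_Y[\zeta]=0$ and $\mathrm E_Y|\zeta|>t$. The function $\psi(y)=e^{-y}-1+y$ is convex and increasing on $[0,\infty)$, and $e^\zeta\ge1+\zeta+\psi(|\zeta|)$. The chain rule for the relative entropy and Jensen's inequality give

$$D(\widehat{\mathsf p}\parallel\mathsf p_{\mathbf w})\ge\tfrac12D\big(\widehat{\mathsf p}[\cdot|Y]\parallel\mathsf p_{\mathbf w}[\cdot|Y]\big)=\tfrac12\log\mathrm E_Y[e^\zeta]\ge\tfrac12\log(1+\psi(t))\ge c\min(1,t^2)$$

for an absolute constant $c>0$. By (15),

$$\min F-G(\mathbf w)\ge G(\boldsymbol\theta)-G(\mathbf w)\ge c\min(1,t^2)-\beta B.$$

The claim follows for all $\beta\le c\min(1,t^2)/(2B)$. ☐
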